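# Myopic Load Balancing in Datacenter Networks: Asymptotic Optimality for All Finite-Mean Durations and the Optimal Rate on Regular Instances

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the myopic algorithm of Shafiee and Ghaderi, which sends each arriving flow, unsplit and for its whole life, along a path of least marginal cost. The network is arbitrary, there are finitely many flow types, and a link with load $x$ costs $x^{1+\alpha}/(1+\alpha)$. For Poisson arrivals and exponential durations, the ratio of the algorithm's mean cost to the optimum was known to tend to 1 as the traffic scale $r$ grows, with no rate. We prove this convergence for independent durations with any distributions of finite mean, and for all arrival processes whose fluctuations are of order $\sqrt r$ in a moment sense. The ratio is $1+O(1/r)$ under a regularity condition, which always holds for $\alpha\le1$ and holds for every $\alpha$ if the fluid optimum leaves no link idle. For Poisson arrivals and exponential durations, the same rate holds without the condition. The rate is best possible: for every $\alpha$ and every finite-mean duration law, there is a two-link instance on which all online algorithms without migration have ratio $1+\Omega(1/r)$. For $\alpha>1$ and general traffic, the regularity condition cannot be dropped.**

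***Index Terms*— Load balancing, online routing, fluid limits, general service times, datacenter network.**

## I. Introduction

Datacenter networks offer many paths between each pair of switches, and their performance depends on how flows are spread over these paths. Splitting a flow reorders its packets, and moving it interrupts service. An operator would therefore like to choose one path for each flow, once, when the flow arrives.

Shafiee and Ghaderi [1] analyzed the simplest congestion-aware rule of this kind: give each link a convex cost and choose the path of least marginal cost. They proved that, when all arrival rates are multiplied by $r\to\infty$, the steady-state cost of this rule divided by the optimal cost tends to 1. Their theorem assumes Poisson arrivals and exponential durations, and it gives no rate.

We address two questions. Does the rule remain asymptotically optimal for arbitrary duration distributions? How large is its loss at a given scale? The first question needs a new argument. With exponential durations, every badly placed flow leaves at a fixed rate, so the fluid cost falls whenever it is not optimal. With general durations, such flows may stay while others come and go, and the link loads no longer determine the drift.

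### A. Related Work

The closest result is Theorem 1 of [1]. That paper also remarks that the approach of Stolyar [2] extends it to renewal arrivals and to durations whose hazard rate is bounded below. This condition excludes constant, log-normal and Pareto durations. The simulations in [1] suggest that the conclusion holds more generally.

A first line of related work treats greedy assignment in infinite-server systems. Alanyali and Hajek [3] proved fluid-scale optimality of least load routing, where each job uses one resource, and Stolyar [2] studied greedy packing. For parallel server pools with exponential service times, Mukherjee *et al.* [4] obtained fluid and diffusion limits, and Goldsztajn *et al.* [5] proved asymptotic optimality of a marginal-utility rule. A threshold policy for identical pools is analyzed under Coxian service times in [6]. We know of no earlier optimality theorem for the myopic algorithm on general networks with arbitrary durations, nor of a sharp rate in the model of [1].

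A second line treats adversarial arrivals without departures. There greedy routing with polynomial costs has a constant competitive ratio that depends on the exponent; see, e.g., [7].

Our proofs use several earlier ideas. The cost serves as a Lyapunov function, as in [1]–[3]. Part (b) of Lemma 2 is a form of the perceptron cycling theorem [8], [9], and part (a) is akin to the displacement inequality for monotone curves in [10]. We prove the version we need. Our pairing of arrivals with departures resembles the closed system of [2], but it occurs only in the analysis. Theorem 1(c) uses the steady-state drift method [11].

### B. Contributions

- **Optimality for all finite-mean durations.** The myopic algorithm is asymptotically optimal on every network, for independent durations of finite mean and arrivals satisfying the moment bound (1).
- **A convergence rate.** Under the same traffic assumptions, the ratio is $1+O(1/r)$ on regular instances (Definition 2). These include every network with the quadratic cost simulated in [1]. For Poisson arrivals and exponential durations, the rate holds for every network and every $\alpha>0$.
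- **Lower bounds.** On a regular two-link instance, no online algorithm without migration improves on the order $1/r$. For each $\alpha>1$, an irregular instance with non-Poisson arrivals shows that the myopic algorithm can converge more slowly.

### C. Notations

We write $\|\cdot\|$ for the Euclidean norm, $d(x,S)$ for the distance from $x$ to a set $S$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a process $\xi$, put $[\![\xi]\!]_p=\limsup_{t\to\infty}\|\xi(t)\|_p$. This seminorm is invariant under time shifts. The positive constants $c,C$ and those implicit in $O(\cdot)$ may depend on the instance, but never on $r$ or $t$.

## II. Model and Problem Statement

### A. Datacenter Network Model

The network is a finite graph with link set $E$, and $\mathcal J$ is a finite set of flow types. Type $j$ has a size $s_j>0$ and a nonempty finite set $R_j$ of available paths, each containing at least one link. We regard the sets $R_j$ as disjoint and call their elements *routes*. Route $i\in R_j$ has a load vector $a_i\in\mathbb R^E$, equal to $s_j$ on its links and zero elsewhere. The matrix $A$ has columns $a_i$.

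### B. Traffic Model

Fix $\alpha>0$ and put $q=\max\{2,1+\alpha\}$. For each $r\ge1$ there is a system, empty at time 0, in which flows arrive one at a time. We suppress $r$ in the notation. Let $N_j(s,t]$ count the type-$j$ arrivals in $(s,t]$. We make two assumptions.

*Arrivals.* There are constants $\lambda_j>0$ and $C_0$ such that, for all $j$, $r$ and $t\ge0$,

$$\Big\|\sup_{0\le x\le1}\big|N_j(t,t+x]-r\lambda_jx\big|\Big\|_q\le C_0\sqrt r.\tag{1}$$

*Durations.* The durations are positive, mutually independent, and independent of the arrivals. Those of type $j$ have survival function $\bar G_j$, not depending on $r$, and finite mean $1/\mu_j$.

Condition (1) holds for Poisson processes of rate $r\lambda_j$. By standard bounds for stopped random walks [12], it also holds for renewal processes sped up by $r$ whose interarrival times have a finite $q$-th moment. It requires neither stationarity nor independence across types. The *Markov model* is the case treated in [1], with independent Poisson arrivals and exponential durations.

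Put $\rho_j=\lambda_j/\mu_j$. Let $Y_i(t)$ be the number of flows on route $i$, let $X_j(t)=\sum_{i\in R_j}Y_i(t)$, and let $Z(t)=AY(t)$ be the vector of link loads. These processes are right-continuous. We write $Y_i^T(t)$ and $X_j^T(t)$ for the corresponding numbers of flows present throughout $[t-T,t]$.

### C. Problem Formulation

The network cost is

$$F(z)=\sum_{l\in E}g(z_l),\qquad g(x)=\frac{x^{1+\alpha}}{1+\alpha}.$$

An *online algorithm* chooses the route of each arriving flow from the observed history and independent randomness. It does not know the flow's duration, and it never moves or splits a flow.

Let $F_{\rm opt}(t)$ be the least cost of an unsplittable assignment of the flows present at time $t$. This benchmark may reroute all flows at every instant. The performance ratio is

$$\Gamma(r)=\limsup_{t\to\infty}\frac{\mathbb E F(Z(t))}{\mathbb E F_{\rm opt}(t)}\ge1.$$

For the myopic algorithm in the Markov model, this is the steady-state ratio of [1, Theorem 1].

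## III. Algorithm Description

**Algorithm 1** (Myopic flow scheduling [1]). A type-$j$ flow arriving at time $t$ takes a route $i\in R_j$ that minimizes $W_i(Z(t-))$, with ties broken uniformly at random. Either of the following forms may be used.

- *Integral form:* $W_i(Z)=F(Z+a_i)-F(Z)$.
- *Differential form:* $W_i(Z)=\langle\nabla F(Z),a_i\rangle$.

All our results cover both forms. In either case,

$$W_i(Z)=\sum_{l\in i}s_j\,g'(Z_l+\xi_l)\quad\text{for some }\xi_l\in[0,s_j].\tag{2}$$

We write $w_i(z)=\langle\nabla F(z),a_i\rangle$ and $\eta_j(z)=\min_{i\in R_j}w_i(z)$.

## IV. Performance Analysis via Fluid Limits

The analysis has two stages. A fluid argument brings the loads close to the optimum. A deterministic estimate then reduces the remaining error to the size of the traffic fluctuations. This section treats the deterministic parts, and Section VI supplies the probabilistic ones.

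### A. Informal Description of the Fluid Limit Process

Divide all flow counts by $r$. In the long run, the mass of type-$j$ flows older than $T$ is about $\psi_j(T)=\lambda_j\int_T^\infty\bar G_j(x)\,dx$. This quantity equals $\rho_j$ at $T=0$ and tends to zero as $T\to\infty$. The scaled state therefore lies near

$$\Upsilon=\Big\{y\ge0:\ \sum_{i\in R_j}y_i=\rho_j\ \text{ for all }j\Big\}.$$

We record only a few properties of the limiting dynamics. Below, $y^+$ and $y^-$ represent cumulative arrivals and departures.

**Definition 1 (Fluid path).** A fluid path is a triple $(y,y^+,y^-)$ of functions on the whole real line such that, with $z=Ay$, the following hold for all $j$ and $i\in R_j$.

- (F1) $y(t)=y(0)+y^+(t)-y^-(t)\in\Upsilon$.
- (F2) Each $y_i^\pm$ is nondecreasing and vanishes at 0, and $\sum_{i\in R_j}y_i^\pm(t)=\lambda_jt$.
- (F3) $y_i^+$ is constant on every interval on which $w_i(z(t))>\eta_j(z(t))$.
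- (F4) $y_i(t)\le y_i^+(t)-y_i^+(t-T)+\psi_j(T)$ for all $t$ and all integers $T\ge0$.

Fluid paths are uniformly Lipschitz by (F2). The set of fluid paths is invariant under time shifts, after recentering $y^\pm$, and is compact under uniform convergence on compact sets. The next lemma is proved in Section VI.

**Lemma 1 (Fluid approximation).** *Let $\mathcal Z$ be the set of all values $z(t)$ of all fluid paths. Under Algorithm 1, for all $\delta,L>0$,*

$$\limsup_{t\to\infty}\ \mathbb P\Big\{\sup_{|s-t|\le L}d(Z(s)/r,\mathcal Z)>\delta\Big\}=O(1/r).$$

### B. Main Result and Asymptotic Optimality

Let $\Upsilon^\star$ be the set of minimizers of $F(Ay)$ over $\Upsilon$, and let $F^\star>0$ be the minimum. By strict convexity, all minimizers have the same load vector $z^\star$. The first-order conditions say that $y\in\Upsilon$ is optimal if and only if

$$y_i=0\quad\text{whenever } i\in R_j\text{ and }w_i(Ay)>\eta_j(Ay).\tag{3}$$

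Put $w_i^\star=w_i(z^\star)$ and $\eta_j^\star=\eta_j(z^\star)$. A route $i\in R_j$ is *tight* if $w_i^\star=\eta_j^\star$. It is *used* if $y_i>0$ for some $y\in\Upsilon^\star$. A link is *idle* if $z_l^\star=0$. Used routes are tight and contain no idle link. We fix $y^\star\in\Upsilon^\star$ that is positive on all used routes.

**Definition 2 (Regular instance).** An instance is regular if $\alpha\le1$, or if every $y\in\Upsilon$ whose loads agree with $z^\star$ on the non-idle links satisfies $Ay=z^\star$.

Regularity does not involve the duration distributions beyond their means. It holds if no route contains an idle link. One example is a network in which equal splitting is optimal, such as the FatTree of [1]. Another is a network in which each link is by itself a route of some type.

The first stage of the analysis is the following statement.

**Proposition 1.** *Every fluid path satisfies $z(t)=z^\star$ for all $t$.*

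For the second stage, let $Q_j$, $j\in\mathcal J$, be disjoint nonempty finite sets of routes with union $Q$, and let $b_i$, $i\in Q$, be vectors in a Euclidean space. Consider any finite collection of flows on these routes, with distinct arrival times and arbitrary departure times. Given $\bar y\in\mathbb R^Q$, put

$$u(t)=\sum_{i\in Q}(Y_i(t)-\bar y_i)\,b_i .$$

**Proposition 2 (Contraction).** *There are $\theta\in(0,1)$ and $K_1$, depending only on the sets $Q_j$ and the vectors $b_i$, with the following property. Let $T>0$ and $\Delta\ge1$, let $M$ be a positive integer, and suppose that:*

- *(H1) $|\sum_{i\in Q_j}(Y_i(t)-\bar y_i)|\le\Delta$ for all $j$ and $t\in[0,MT]$;*
- *(H2) whenever a flow arrives on $i\in Q_j$ at a time $t\in(0,MT]$, we have $\langle u(t-),b_i-b_k\rangle\le\Delta$ for all $k\in Q_j$;*
- *(H3) $Y_i^T(mT)\le\bar y_i+\Delta$ for all $i\in Q$ and $m=1,\dots,M$.*

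*Then $\|u(t)\|\le2\theta^{\lfloor t/T\rfloor}\|u(0)\|+K_1\Delta$ for all $t\in[0,MT]$.*

The bound does not depend on how many flows arrive. We will apply it to about $r$ routing decisions, each with an error of order $\sqrt r$, so it matters that these errors do not accumulate.

**Theorem 1.** *Under the assumptions of Section II, Algorithm 1 has the following properties as $r\to\infty$.*

*(a) On every instance, $\Gamma(r)\to1$.*

*(b) On every regular instance, $\Gamma(r)=1+O(1/r)$.*

*(c) In the Markov model, $\Gamma(r)=1+O(1/r)$ on every instance, regular or not.*

Theorem 1 is proved in Section VI. The rest of this section proves the two propositions.

### C. Proof of Proposition 1

Let $I(t)$ be the set of routes $i\in R_j$, over all $j$, for which $w_i(z(t))=\eta_j(z(t))$. By (F3), $\dot y^+(t)$ is supported on $I(t)$ for almost every $t$. Arrivals and departures of each type have the same total rate, so almost everywhere

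$$\frac{d}{dt}F(z(t))=-\sum_j\sum_{i\in R_j}\big[w_i(z(t))-\eta_j(z(t))\big]\dot y_i^-(t)\le0.\tag{4}$$

Hence $F(z(t))$ has a finite limit $F_-$ as $t\to-\infty$, and $F(z(t))\le F_-$ for all $t$. It suffices to prove that $F_-=F^\star$. By taking a limit of shifts toward $-\infty$, we may assume that $F(z(t))=F_-$ for all $t$. Then (4) shows that $\dot y^-(t)$ is also supported on $I(t)$ almost everywhere.

We claim that $z$ is constant. The function $I$ takes finitely many values, and each of its level sets has at most countably many isolated points. Thus, for almost every $t$, both derivatives exist and are supported on $I(t)$, and there are times $s\ne t$ arbitrarily close to $t$ with $I(s)=I(t)$. For such $s$, and also for $s=t$,

$$\langle\nabla F(z(s)),\dot z(t)\rangle=\sum_j\eta_j(z(s))\sum_{i\in R_j}\big(\dot y_i^+(t)-\dot y_i^-(t)\big)=0.$$

Subtracting the identity at $s=t$ gives

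$$\sum_l\big[g'(z_l(s))-g'(z_l(t))\big]\dot z_l(t)=0.$$

Since $g'$ is strictly increasing, for $s$ close enough to $t$ every term with $\dot z_l(t)\ne0$ is nonzero and has the sign of $s-t$. Therefore $\dot z(t)=0$, which proves the claim.

The set $I(t)$ is now constant, so a route outside it never receives arrivals. Letting $T\to\infty$ in (F4) shows that such a route is empty. By (3), $F_-=F^\star$. □

### D. Proof of Proposition 2

Let $\mathcal E$ be a finite set of vectors of norm at most 1, and let $\Delta\ge1$. A *$\Delta$-chain* for $\mathcal E$ is a finite sequence $u_0,u_1,\dots$ in $\operatorname{span}\mathcal E$ whose steps $e_k=u_{k+1}-u_k$ belong to $\mathcal E$ and satisfy $\langle u_k,e_k\rangle\le\Delta$.

**Lemma 2 (Chains).** *There are $K\ge1$ and $\gamma\in(0,1)$, depending only on $\mathcal E$, such that the following hold for every $\Delta\ge1$.*

*(a) For each $u_0\in\operatorname{span}\mathcal E$ with $\|u_0\|\ge K\Delta$, there are a radius $R\in[\gamma\|u_0\|,\|u_0\|/6]$ and a vector $v$ with $\|v-u_0\|\le R$ such that:*

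- *(i) if $\|u-u_0\|\le R$, $e\in\mathcal E$ and $\langle u,e\rangle\le\Delta$, then $\langle v,e\rangle\le0$;*
- *(ii) if $u_n$ is the first point of a $\Delta$-chain from $u_0$ with $\|u_n-u_0\|>R$, then $\|u_n\|^2\le\|u_0\|^2-R^2$.*

*(b) Every $\Delta$-chain satisfies $\|u_k\|\le2\|u_0\|+4K\Delta$ for all $k$.*

*Proof of Lemma 2:* We use induction on $|\mathcal E|$. The case $\operatorname{span}\mathcal E=\{0\}$ is trivial. Choose $H\ge1$ with two properties.

- For every $\mathcal F\subseteq\mathcal E$ and $x\in\operatorname{span}\mathcal F$, we have $\|x\|\le H\max_{e\in\mathcal F}|\langle x,e\rangle|$.
- For every $\Delta'\ge1$, each $\Delta'$-chain $(x_k)$ for a proper subset of $\mathcal E$ satisfies $\|x_k\|\le H(\|x_0\|+\Delta')$.

The first follows from equivalence of norms and the second from the induction hypothesis. Put $\beta=1/(36H^2)$, $\gamma=\beta^{2|\mathcal E|+1}$ and $K=1/(\beta\gamma)$.

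Let $\|u_0\|\ge K\Delta$. The intervals $(\beta^{2k+2}\|u_0\|,\beta^{2k}\|u_0\|]$, $0\le k\le|\mathcal E|$, are disjoint, so one of them contains none of the numbers $|\langle u_0,e\rangle|$, $e\in\mathcal E$. Write this interval as $(\beta R,R/\beta]$. Then $\gamma\|u_0\|\le R\le\beta\|u_0\|$ and $1\le\Delta\le\beta R$.

Let $\mathcal F=\{e\in\mathcal E:|\langle u_0,e\rangle|\le\beta R\}$. Let $x_0$ be the orthogonal projection of $u_0$ on $\operatorname{span}\mathcal F$, and put $v=u_0-x_0$. Then $\|x_0\|\le H\beta R\le R<\|u_0\|$. In particular, $\mathcal F\ne\mathcal E$.

For (i), note that $\langle v,e\rangle=0$ if $e\in\mathcal F$. If $e\notin\mathcal F$, the hypothesis gives $\langle u_0,e\rangle\le2R$. By the choice of $R$, this forces $\langle u_0,e\rangle<-R/\beta$, and so

$$\langle v,e\rangle\le-R/(2\beta).\tag{5}$$

For (ii), let $m$ of the first $n$ steps lie outside $\mathcal F$. Let $x_k$ be $x_0$ plus the sum of those among the first $k$ steps that lie in $\mathcal F$. For $k\le n$ we have $\|u_k-v-x_k\|\le m$, and $v$ is orthogonal to $\mathcal F$. After omitting the indices at which the step lies outside $\mathcal F$, the sequence $(x_k)$ is therefore a $(\Delta+m)$-chain for $\mathcal F$. Hence

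$$R<\|u_n-u_0\|\le\|x_n\|+\|x_0\|+m\le2H(\|x_0\|+\Delta+m)\le R/9+2Hm,$$

so $m\ge R/(4H)$. Using (5) and $\|u_n-u_0\|\le2R$, we obtain

$$\begin{aligned}\|u_n\|^2-\|u_0\|^2&=2\langle v,u_n-u_0\rangle+2\langle x_0,u_n-u_0\rangle+\|u_n-u_0\|^2\\&\le-mR/\beta+8R^2\le-R^2.\end{aligned}$$

For (b), cut the chain into *epochs*. An epoch that starts at norm less than $K\Delta$ consists of one step. Any other epoch lasts until the first exit from the ball that (a) assigns to its starting point. By (ii), every epoch starts at norm at most $\max\{\|u_0\|,K\Delta+1\}$. Before an epoch ends, the norm is at most twice its starting value. This gives (b). □

*Proof of Proposition 2:* By rescaling, assume $\|b_i\|\le1/2$. Put $J=|\mathcal J|$ and $\mathcal E=\{b_i-b_k:i,k\in Q_j,\ j\in\mathcal J\}$.

We first construct a chain that follows $u$. For each type $j$, list the routes of its departures in $(0,MT]$ in chronological order. If there are fewer departures than arrivals, extend the list by arbitrary routes in $Q_j$. Let $\tilde u(0)$ be the projection of $u(0)$ on $\operatorname{span}\mathcal E$. When the $n$-th type-$j$ flow arrives, on route $i$, add $b_i-b_k$ to $\tilde u$, where $k$ is the $n$-th route on the list.

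By (H1), $\|u(0)-\tilde u(0)\|\le J\Delta/2$, and the numbers of arrivals and departures of each type in $(0,t]$ differ by at most $2\Delta$. Therefore

$$\|u(t)-\tilde u(t)\|\le2J\Delta.\tag{6}$$

Put $\Delta'=3J\Delta$. By (H2) and (6), an arrival on $i\in Q_j$ at time $t$ satisfies

$$\langle\tilde u(t-),b_i-b_k\rangle\le\Delta'\quad\text{for every }k\in Q_j.\tag{7}$$

In particular, $\tilde u$ traces a $\Delta'$-chain.

Fix $t$, and put $K_2=3JK+2|Q|+6J$. If $\|\tilde u(s)\|\le K_2\Delta$ for some $s\le t$, then Lemma 2(b) and (6) finish the proof. Otherwise, cut the chain up to time $t$ into epochs as above. Each has a ball given by Lemma 2(a). We claim that an epoch ends in every interval $((m-1)T,mT]$ with $1\le m\le t/T$.

Suppose not. Then $\tilde u$ stays in the ball of one epoch throughout $[(m-1)T,mT]$. Let $u_0,R,v$ be the data of that epoch, and put

$$c_i=\langle v,b_i\rangle-\min_{k\in Q_j}\langle v,b_k\rangle\in[0,\|v\|],\qquad i\in Q_j.$$

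By (7) and property (i), no route with $c_i>0$ receives an arrival in $((m-1)T,mT]$. For these routes, (H3) gives $Y_i(mT)\le\bar y_i+\Delta$. Together with (H1) and (6), this yields

$$\langle v,\tilde u(mT)\rangle\le\sum_{i\in Q}c_i(Y_i(mT)-\bar y_i)+3J\|v\|\Delta\le(|Q|+3J)\|v\|\Delta.$$

On the other hand, $v\ne0$ and $\|\tilde u(mT)-v\|\le2R$, so

$$\langle v,\tilde u(mT)\rangle\ge\|v\|(\|u_0\|-3R)\ge\|v\|\,\|u_0\|/2.$$

Thus $\|u_0\|\le K_2\Delta$, a contradiction.

At least $\lfloor t/T\rfloor$ epochs are therefore completed by time $t$. Each multiplies the norm by at most $\theta=(1-\gamma^2)^{1/2}$, and the final incomplete epoch at most doubles it. Since $\|\tilde u(0)\|\le\|u(0)\|$, the result follows from (6). □

## V. Lower Bounds

The next theorem shows that the rate in Theorem 1 is optimal in the worst case, and that part (b) needs a hypothesis when $\alpha>1$.

**Theorem 2.** *(a) For every $\alpha>0$ and every positive duration law of finite mean, there is a regular two-link instance with Poisson arrivals on which every online algorithm has $\Gamma(r)\ge1+c/r$ for all large $r$.*

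*(b) For every $\alpha>1$, there is a three-link instance with constant durations and deterministic arrivals satisfying (1) on which Algorithm 1 has $\Gamma(r)\ge1+c\,r^{-(1+\alpha)/(2\alpha)}$ along a sequence $r\to\infty$.*

### A. Proof of Theorem 2(a)

Take two parallel links. Type 1 has size 1, may use either link, and has $\rho_1=2$. Type 2 has size 2, must use link 1, and has $\rho_2=1$. The arrival processes are independent, and both types have the given survival function $\bar G$, with mean $1/\mu$. Here $z^\star=(2,2)$, so the instance is regular.

Let $B(t)$ be the number of type-1 flows on link 1. The cost is $f(B)=g(2X_2+B)+g(X_1-B)$, and its minimizer on $[0,X_1]$ is $B^\star=(X_1/2-X_2)^+$. Put $e_r=[\![B-B^\star]\!]_1$.

Consider the event that $|X_j-r\rho_j|\le r/2$ for both types. On it, $f''\ge cr^{\alpha-1}$ on $(0,X_1)$, and rounding $B^\star$ to an integer costs $O(r^{\alpha-1})$. Thus

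$$F(Z)-F_{\rm opt}\ge r^{\alpha-1}\big[c(B-B^\star)^2-C\big]$$

on this event. Its complement contributes $O(1)$ to $e_r$, because the $X_j$ are Poisson. Since $F(Z)\ge F_{\rm opt}$ always and $\mathbb EF_{\rm opt}=O(r^{1+\alpha})$, it suffices to prove $e_r\ge c\sqrt r$.

Let $\nu(t)$ be the expected number of type-1 flows placed on link 1 by time $t$. Choose $\tau_0>0$ with $\bar G(\tau_0)\ge1/2$. A flow's route is independent of its duration, so $\nu(t)-\nu(t-\tau_0)\le2\,\mathbb EB(t)$. Also $[\![B]\!]_1\le e_r+C\sqrt r$. Every decrease of $B$ is the departure of a flow counted by $\nu$. Hence, for $0<\tau\le\tau_0$,

$$\sum_{k=0}^{n-1}\mathbb E\big(B(k\tau)-B((k+1)\tau)\big)^+\le\nu(n\tau).$$

Divide by $n$, let $n\to\infty$, and replace $B$ by $B^\star$. This gives

$$\liminf_{t\to\infty}\mathbb E\big(B^\star(t)-B^\star(t+\tau)\big)^+\le4e_r+C\tau\sqrt r,\tag{8}$$

where $C$ does not depend on $\tau$ or on the algorithm.

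Put $\vartheta=\mu\int_0^\tau\bar G(x)\,dx\ge\mu\tau/2$. The numbers of type-$j$ flows present at both $t$ and $t+\tau$, at $t$ only, and at $t+\tau$ only are independent Poisson variables. Their means tend to $r\rho_j(1-\vartheta)$, $r\rho_j\vartheta$ and $r\rho_j\vartheta$.

Let $t\to\infty$ and then $r\to\infty$. The values of $(X_1/2-X_2)/\sqrt r$ at the two times converge in law to a centered Gaussian pair $(\zeta_1,\zeta_2)$ with equal variances and $\operatorname{Var}(\zeta_1-\zeta_2)=3\vartheta$. The sum and difference of this pair are independent. When both are nonnegative, $\zeta_1^+-\zeta_2^+\ge(\zeta_1-\zeta_2)/2$. Consequently

$$\mathbb E(\zeta_1^+-\zeta_2^+)^+\ge\tfrac14\,\mathbb E(\zeta_1-\zeta_2)^+\ge c\sqrt\tau.$$

Fatou's lemma and (8) give $4\liminf_r e_r/\sqrt r\ge c\sqrt\tau-C\tau$. This is positive for a small fixed $\tau$. □

### B. Proof of Theorem 2(b)

Take an undirected triangle. Links 1 and 2 join a common source to two destinations, and link 3 joins the destinations. Type $j\in\{1,2\}$ has size 1, duration 1, a direct route $\{j\}$, and a detour $\{3-j,3\}$.

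For a large integer $n$, put $r=n(n+\frac12)$ and divide time into periods of length $1/(n+\frac12)$. In the first quarter of every period, at fixed offsets, $n$ type-1 flows arrive and then $n$ type-2 flows arrive. Condition (1) holds with $\lambda_j=1$. Departures occur only in third quarters, and $X_j(t)\in[n^2,n^2+n]$ for $t\ge1$.

Put $\zeta=c_0n^{2-1/\alpha}$ for a small constant $c_0$. We claim that $Z_3$ exceeds $\zeta$ somewhere in every interval $[k,k+1]$, $k\ge1$. Suppose not. By (2), a type-$j$ flow takes its direct route only if

$$Z_j^\alpha\le(Z_{3-j}+1)^\alpha+(\zeta+1)^\alpha.$$

Since $Z_1+Z_2\ge2n^2$, this requires $Z_j-Z_{3-j}\le n/10$ when $c_0$ is small and $n$ is large.

Suppose that at most $n/10$ flows take a detour in some full period within the interval. Considering the last direct flow of each burst, we find that $Z_1-Z_2\le n/10+1$ after the type-1 burst, and $Z_1-Z_2\ge-n/10-1$ after the type-2 burst. But the second burst lowers $Z_1-Z_2$ by at least $8n/10$, which is impossible. So more than $n/10$ flows take a detour in each full period. Then $Z_3(k+1)\ge n(n-1)/10>\zeta$, a contradiction.

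Every flow present at some time in $[k,k+1]$ is present at one of its endpoints. Hence $Z_3(k)+Z_3(k+1)>\zeta$, and $\limsup_t\mathbb Eg(Z_3(t))\ge g(\zeta/2)/2$. Finally, with $\bar X=(X_1+X_2)/2$,

$$F(Z)\ge2g(\bar X)+g(Z_3),\qquad F_{\rm opt}\le g(X_1)+g(X_2)\le2g(\bar X)+O(r^\alpha).$$

The quantity $g(\zeta/2)$ has order $r^{1+\alpha-(1+\alpha)/(2\alpha)}$, which dominates $r^\alpha$ because $\alpha>1$. □

## VI. Formal Proofs of Fluid Limits and Theorem 1

Throughout this section, flows are routed by Algorithm 1. Flow $f$ has arrival time $t_f$ and duration $\sigma_f$.

### A. Proof of Fluid Limits

**Lemma 3 (Traffic fluctuations).** *For every $j$, $T\ge0$ and $L>0$,*

$$\limsup_{t\to\infty}\Big\|\sup_{|s-t|\le L}\big|X_j^T(s)-r\psi_j(T)\big|\Big\|_q=O(\sqrt r).$$

*Proof of Lemma 3:* It suffices to consider $s\in[n,n+1]$ for large integers $n$. Given the arrivals, $X_j^T(s)$ has mean

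$$m(s)=\int_{(0,s-T]}\bar G_j(s-x)\,N_j(dx).$$

Let $\xi_k$ be the supremum in (1) at $t=k$. On $(k,k+1]\cap(0,s-T]$, the integrand is monotone and at most $\bar G_j((n-k-1)^+)$. Writing it as a mixture of indicators of intervals gives

$$\sup_s\Big|m(s)-r\lambda_j\int_T^s\bar G_j(x)\,dx\Big|\le2\sum_{k=0}^n\xi_k\,\bar G_j((n-k-1)^+).$$

The right side has $L^q$ norm $O(\sqrt r)$, because the mean duration is finite. For fixed $r$, the integral term on the left tends to $r\psi_j(T)$ as $n\to\infty$.

It remains to bound $\Xi=\sup_s|X_j^T(s)-m(s)|$. Given the arrivals, $X_j^T$ is a sum of independent indicators of the intervals $I_f=[t_f+T,t_f+\sigma_f)$. The symmetrization inequality [13, Lemma 2.3.1] gives

$$\|\Xi\|_q\le2\Big\|\sup_s\Big|\sum_f\varepsilon_f\mathbf 1\{s\in I_f\}\Big|\Big\|_q,$$

where the $\varepsilon_f$ are independent uniform signs. Only the intervals meeting $[n,n+1]$ contribute. Their number $V$ is at most $X_j^T(n)+N_j(n-T,n+1-T]$.

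Given the intervals, the signed sum is a difference of two partial sums of these $V$ signs, one ordered by left endpoints and the other by right endpoints. The inequalities of Doob and Khintchine give

$$\|\Xi\|_q\le C\|V\|_q^{1/2}\le C(\|\Xi\|_q+r)^{1/2}.$$

Since $\|\Xi\|_q$ is finite, it is $O(\sqrt r)$. □

*Proof of Lemma 1:* For an integer $n$ and $t\ge2n$, let $\Omega_n(t)$ be the event that

$$|N_j(t-n,s]-r\lambda_j(s-t+n)|\le r/n,\qquad|X_j^T(s)-r\psi_j(T)|\le r/n$$

for all $j$, all $|s-t|\le n$ and all $T\in\{0,\dots,n\}$. By (1), Lemma 3 and Chebyshev's inequality, $\limsup_t\mathbb P(\Omega_n(t)^c)=O(1/r)$ for each fixed $n$. It suffices to find an $n$ such that, for all $r\ge n$ and $t\ge2n$, the event $\Omega_n(t)$ excludes the event in the lemma.

If there is none, choose for each $n$ a sample path in both events, with $r_n\ge n$. Shift its time $t$ to 0 and divide its counts by $r_n$. The total departures of a type equal its arrivals minus the change in $X_j$. Hence the scaled arrival and departure counts of each route $i\in R_j$ increase by at most $\lambda_j(s'-s)+4/n$ over $[s,s']\subseteq[-n,n]$. The scaled states at time 0 are bounded.

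A subsequence therefore converges uniformly on compact sets to Lipschitz functions satisfying (F1) and (F2). By (2), $W_i(Z)/r_n^\alpha$ converges uniformly on compact sets to $w_i(z)$, which gives (F3). The flows on route $i$ at time $s$ either arrived in $(s-T,s]$ or are counted by $X_j^T(s)$, which gives (F4). The limit is thus a fluid path. Yet $d(z(s),\mathcal Z)\ge\delta$ for some $|s|\le L$, a contradiction. □

We will use the following consequence. Put $U=Z-rz^\star$. For fixed $\delta$ and $L$, define

$$\Omega=\Big\{\sup_{|s-t|\le L}\|U(s)\|\le\delta r\Big\},\qquad\xi=\sup_{|s-t|\le L}\|X(s)-r\rho\|.$$

Lemma 1 and Proposition 1 give $\limsup_t\mathbb P(\Omega^c)=O(1/r)$, and Lemma 3 gives $[\![\xi]\!]_q=O(\sqrt r)$. For $1\le p\le q$ we have $(r+\xi)^p\mathbf 1_{\Omega^c}\le(2r)^p\mathbf 1_{\Omega^c}+2^pr^{p-q}\xi^q$. Since $q\ge2$,

$$\limsup_{t\to\infty}\mathbb E\big[(r+\xi)^p\mathbf 1_{\Omega^c}\big]=O(r^{p-1}).\tag{9}$$

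### B. Distance to the Optimal Set

We first show that old flows make up a small part of each route's population, even if the route carries far fewer than $r$ flows.

**Lemma 4 (Old flows).** *For each $\epsilon\in(0,1)$ there is $T_\epsilon$ such that, for all $T\ge T_\epsilon$, all routes $i$, all $p\in[1,2]$ and all $r$,*

$$[\![Y_i^T]\!]_p\le\epsilon[\![Y_i]\!]_p+2/\epsilon.$$

*Proof of Lemma 4:* For $i\in R_j$ and $T\ge0$, put $\Lambda^T(t)=\sum_f\bar G_j(t-t_f)$, summed over the flows placed on $i$ by time $t-T$. Condition on the arrivals and the tie-breaking randomness, and reveal the durations in order of arrival. A flow's route is determined before its duration is revealed. Hence $Y_i^T(t)-\Lambda^T(t)$ is a sum of martingale differences, and

$$\|Y_i^T(t)-\Lambda^T(t)\|_2^2\le\mathbb E\Lambda^T(t)=\mathbb EY_i^T(t)\le\mathbb EY_i(t).\tag{10}$$

Choose $\tau>0$ with $\bar G_j(\tau)\ge1/2$ for all $j$. At most $2\Lambda^0(s)$ flows are placed on $i$ during $(s-\tau,s]$. Therefore

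$$\Lambda^T(t)\le2\sum_{k\ge0}\bar G_j(T+k\tau)\,\Lambda^0(t-T-k\tau).$$

For large $T$, the coefficients on the right sum to at most $\epsilon/2$. For fixed $r$, the norms $\|\Lambda^0(s)\|_p$ are bounded in $s$, by (1). Minkowski's inequality and Fatou's lemma thus give $[\![\Lambda^T]\!]_p\le(\epsilon/2)[\![\Lambda^0]\!]_p$. With $x=[\![Y_i]\!]_p$, two applications of (10) yield

$$[\![Y_i^T]\!]_p\le(\epsilon/2)(x+\sqrt x)+\sqrt x\le\epsilon x+2/\epsilon.\qquad\square$$

For the rest of this subsection, the instance is regular. We now specify the data for Proposition 2.

Put $h_l=g''(z_l^\star)$, except that $h_l=0$ when $\alpha<1$ and $l$ is idle. Let $b_i\in\mathbb R^E$ have coordinates $\sqrt{h_l}\,a_{il}$. If $\alpha\ge1$, let $Q$ consist of all tight routes. If $\alpha<1$, let it consist of the tight routes with no idle link. Then $Q$ contains all used routes, so each $Q_j=Q\cap R_j$ is nonempty. Define

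$$u=\sum_{i\in Q}(Y_i-ry_i^\star)b_i,\qquad S=\sum_{i\notin Q}Y_i,\qquad D=d(Y,r\Upsilon^\star).$$

The optimal set can be written as

$$\Upsilon^\star=\Big\{y\in\Upsilon:\ y_i=0\text{ for }i\notin Q,\ \ \sum_{i\in Q}(y_i-y_i^\star)b_i=0\Big\}.$$

Optimal points clearly satisfy these constraints. Conversely, the constraints force $(Ay)_l=z_l^\star$ whenever $h_l>0$. For $\alpha=1$ this covers every link. For $\alpha<1$ the remaining links lie on no route in $Q$. For $\alpha>1$ they carry no load by regularity.

Hoffman's theorem [14] states that the distance from a point to a nonempty polyhedron is at most a constant times the norm of its constraint violations. The constant depends only on the coefficient matrix. Applied to $r\Upsilon^\star$, it gives

$$D\le C\big(\|u\|+S+\|X-r\rho\|\big).\tag{11}$$

In the other direction, $\|u\|$, $\|U\|$, $S$ and each $Y_i$ with $i$ unused are at most $CD$. Indeed, each is the norm of an affine function of $Y$ that vanishes on $r\Upsilon^\star$ and whose linear part does not depend on $r$.

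**Lemma 5 (Decisions near the optimum).** *There are $C$, $\delta_0\in(0,1/2]$ and a function $\kappa=\kappa(\delta)$ tending to zero as $\delta\downarrow0$ such that the following holds for $\delta\le\delta_0$ and $r\ge1/\delta$. If a flow is placed on $i\in R_j$ in a state with $\|U\|\le\delta r$, then $i$ is tight, and in that state:*

*(a) if $i\in Q$, then $\langle u,b_i-b_k\rangle\le C(1+\kappa D+S)$ for all $k\in Q_j$;*

*(b) if $i\notin Q$, then $\alpha<1$ and $Y_i\le Cr\big((1+\|U\|)/r\big)^{1/\alpha}\le C(1+\kappa D)$.*

*Proof of Lemma 5:* By (2), every $W_k/r^\alpha$ is close to $w_k^\star$ when $\delta$ is small. So $i$ is tight.

If $l$ is not idle, or if $\alpha\ge1$, then $g'$ is continuously differentiable near $z_l^\star$ in $[0,\infty)$. For such links and $0\le\xi_l\le s_j$,

$$g'(Z_l+\xi_l)=r^\alpha g'(z_l^\star)+r^{\alpha-1}\big[h_lU_l+O(1+\kappa\|U\|)\big],\tag{12}$$

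with $\kappa\to0$ as $\delta\downarrow0$ and an implied constant independent of $\delta$. For $i,k\in Q_j$, the leading terms cancel in $W_i-W_k\le0$, leaving

$$\sum_lh_lU_l(a_{il}-a_{kl})\le C(1+\kappa\|U\|).$$

The left side differs from $\langle u,b_i-b_k\rangle$ by at most $CS$. This proves (a).

If $i$ is tight and $i\notin Q$, then $\alpha<1$ and $i$ contains an idle link $l$. Compare $i$ with a used route of the same type, applying (12) to all non-idle links. This gives $Z_l^\alpha\le Cr^{\alpha-1}(1+\|U\|)$. Since $Y_i\le Z_l/s_j$, the first inequality in (b) follows. The second follows after enlarging $\kappa$ to at least $(2\delta)^{1/\alpha-1}$. □

**Lemma 6 (Mean-square distance).** *On a regular instance, for every fixed $L>0$,*

$$\limsup_{t\to\infty}\ \mathbb E\sup_{|s-t|\le L}D(s)^2=O(r).$$

*Proof of Lemma 6:* We will choose parameters $M,\epsilon,\delta,T$. In this proof, $C$ does not depend on them, while $O(\cdot)$ may. Take $\Omega$ and $\xi$ from (9), with window half-length $MT$. For $0\le m\le M$, let $D_m$ be the supremum of $D$ on $[t+(m-1)T,t+mT]$, and put

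$$\Psi=1+\xi+\kappa\sum_{m=0}^MD_m+\sum_{m=0}^M\sum_i\big(Y_i^T(t+mT)-ry_i^\star\big)^+.$$

Work on $\Omega$. Let $i\notin Q$ and $s\in[t,t+MT]$. If route $i$ has no arrival in $(t-T,s]$, then $Y_i(s)\le Y_i^T(t)$. Otherwise, apply Lemma 5(b) at its last such arrival. Since $y_i^\star=0$, in both cases $Y_i(s)\le C\Psi$. Hence $S\le C\Psi$ throughout $[t,t+MT]$.

It follows from this and Lemma 5(a) that the flows on $Q$ satisfy (H1)–(H3), with time origin $t$, $\bar y=ry^\star$ and $\Delta=C\Psi$. Proposition 2 and (11) give

$$D_M\le C\big(\theta^{M-1}D_0+\Psi\big)\quad\text{on }\Omega.\tag{13}$$

The number $x=[\![D_m]\!]_2$ does not depend on $m$. It is finite because $D_m\le C(r+\xi)$, and (9) shows that $[\![D_M\mathbf 1_{\Omega^c}]\!]_2=O(\sqrt r)$.

Take $T\ge T_\epsilon$ so large that $\psi_j(T)\le y_i^\star$ for every used route $i\in R_j$. For a used route,

$$(Y_i^T-ry_i^\star)^+\le|X_j^T-r\psi_j(T)|,$$

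which has seminorm $O(\sqrt r)$ by Lemma 3. For an unused route, Lemma 4 and $Y_i\le CD$ give $[\![Y_i^T]\!]_2\le C\epsilon x+2/\epsilon$. Taking seminorms in (13), we obtain

$$x\le C\big[\theta^{M-1}+(M+1)(\kappa+\epsilon)\big]x+O(\sqrt r).$$

First choose $M$, and then $\epsilon$ and $\delta$, so that the coefficient of $x$ on the right is at most $1/2$. Then choose $T$ as above. This gives $x=O(\sqrt r)$. Any fixed window is covered by finitely many intervals of length $T$. □

### C. Proof of Theorem 1

Define

$$\Phi=r^{1+\alpha}F^\star+r^\alpha\sum_j\eta_j^\star(X_j-r\rho_j),\qquad\mathcal B_l=g(Z_l)-g(rz_l^\star)-g'(rz_l^\star)U_l\ge0.$$

Since $\langle\nabla F(z^\star),z^\star\rangle=\sum_j\eta_j^\star\rho_j$, every assignment of the flows present satisfies

$$F(Z)-\Phi=r^\alpha\sum_j\sum_{i\in R_j}(w_i^\star-\eta_j^\star)Y_i+\sum_l\mathcal B_l\ge0.\tag{14}$$

In particular, $F_{\rm opt}\ge\Phi$. By Lemma 3,

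$$\liminf_{t\to\infty}\mathbb EF_{\rm opt}(t)\ge r^{1+\alpha}F^\star-O(r^{\alpha+1/2}).\tag{15}$$

*Part (a).* On $\Omega$, the scaled cost $F(Z)/r^{1+\alpha}$ is at most the maximum of $F$ within distance $\delta$ of $z^\star$. Always $F(Z)\le C(r+\xi)^{1+\alpha}$, so by (9) the complement of $\Omega$ contributes $O(r^\alpha)$ to the mean cost. Use (15), let $r\to\infty$, and then let $\delta\downarrow0$.

*Part (b).* By (15), it suffices to show that each term in (14) has long-run mean $O(r^\alpha)$. Fix a small $\delta$, and take $T=L=T_{1/2}$ from Lemma 4.

If $i$ is not tight, then on $\Omega$ it receives no arrival in $(t-T,t]$. Thus

$$Y_i(t)\le Y_i^T(t)+C(r+\xi)\mathbf 1_{\Omega^c}.$$

Lemma 4 and (9), both with $p=1$, give $[\![Y_i]\!]_1=O(1)$. This bounds the first sum in (14).

If $l$ is not idle, or if $\alpha\ge1$, Taylor's theorem gives $\mathcal B_l\le Cr^{\alpha-1}D^2$ on $\Omega$. Always $\mathcal B_l\le C(r+\xi)^{1+\alpha}$. Lemma 6 and (9) give $[\![\mathcal B_l]\!]_1=O(r^\alpha)$.

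Finally, let $\alpha<1$ and let $l$ be idle. Then $\mathcal B_l=g(Z_l)$, and every route $i$ through $l$ lies outside $Q$. Put $\bar D=\sup_{[t-T,t]}D$. Applying Lemma 5(b) at the last arrival on $i$ in $(t-T,t]$, if there is one, gives

$$Y_i(t)\le Y_i^T(t)+1+Cr\min\Big\{1,\frac{1+\bar D}{r}\Big\}^{1/\alpha}+C(r+\xi)\mathbf 1_{\Omega^c}.$$

Take $p=1+\alpha$. Since $p/\alpha\ge2$, the third term has $p$-th moment at most $Cr^{p-2}\mathbb E(1+\bar D)^2$. In the long run this is $O(r^\alpha)$, by Lemma 6. The last term obeys the same bound by (9). Lemma 4 now yields $[\![Y_i]\!]_p^p=O(r^\alpha)$, and hence $[\![\mathcal B_l]\!]_1=O(r^\alpha)$.

*Part (c).* By (b), we may assume $\alpha>1$. We work in steady state, where the $X_j$ are independent Poisson variables with means $r\rho_j$. Put

$$\mathcal G=\mathbb EF(Z)-r^{1+\alpha}F^\star=\mathbb E[F(Z)-\Phi],\qquad\Pi=\Big(r+\sum_jX_j\Big)^{\alpha-1}.$$

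By Taylor's theorem, an arrival or a departure on route $i$ changes $F$ by at most $w_i(Z)+C\Pi$ or $-w_i(Z)+C\Pi$, respectively. By (2), the route chosen for a type-$j$ flow has $w_i(Z)\le\eta_j(Z)+C\Pi$. The mean drift of $F$ is zero, since all rates and increments are polynomially bounded in $X$. Therefore

$$\sum_j\mu_j\,\mathbb E\sum_{i\in R_j}Y_i\big[w_i(Z)-\eta_j(Z)\big]\le\sum_j\mu_j\,\mathbb E\big[(r\rho_j-X_j)\eta_j(Z)\big]+O(r^\alpha).$$

Convexity gives

$$F(Z)-F(rz^\star)\le\sum_j\Big(\sum_{i\in R_j}Y_i\big[w_i(Z)-\eta_j(Z)\big]+(X_j-r\rho_j)\eta_j(Z)\Big).$$

The inner sums are nonnegative, and $\mathbb EX_j=r\rho_j$. Combining the two displays, we get

$$\mathcal G\le C\sum_j\mathbb E\big[\,|X_j-r\rho_j|\;|\eta_j(Z)-r^\alpha\eta_j^\star|\,\big]+O(r^\alpha).$$

Between $Z_l$ and $rz_l^\star$ we have $g''\le C\Pi$. Integrating $(g'(x)-g'(rz_l^\star))g''(x)$ over this interval gives $(g'(Z_l)-g'(rz_l^\star))^2\le C\Pi\mathcal B_l$. Hence

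$$|\eta_j(Z)-r^\alpha\eta_j^\star|^2\le C\Pi\sum_l\mathcal B_l.$$

By (14), $\mathbb E\sum_l\mathcal B_l\le\mathcal G$. Also $\mathbb E[(X_j-r\rho_j)^2\Pi]=O(r^\alpha)$. The Cauchy–Schwarz inequality gives $\mathcal G\le Cr^{\alpha/2}\mathcal G^{1/2}+Cr^\alpha$. Thus $\mathcal G=O(r^\alpha)$, and (15) completes the proof. □

## VII. Concluding Remarks

The myopic algorithm is asymptotically optimal for independent durations of finite mean and arrivals satisfying (1). On regular instances, and on all instances of the Markov model, its relative loss is $O(1/r)$. No online algorithm without migration has a better worst-case order. Since (14) also holds for fractional assignments, the upper bounds remain valid against a benchmark that may split flows as well as reroute them.

For irregular instances outside the Markov model, which requires $\alpha>1$, we have proved convergence but no rate. Theorem 2(b) shows that the rate can be slower than $1/r$ there, and we leave its exact order open. The constant in Theorem 1(b) comes partly from compactness and is not explicit. We have not treated the randomized variants proposed in [1].

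## References

[1] M. Shafiee and J. Ghaderi, "A simple congestion-aware algorithm for load balancing in datacenter networks," *IEEE/ACM Trans. Netw.*, vol. 25, no. 6, 2017.

[2] A. L. Stolyar, "An infinite server system with general packing constraints," *Oper. Res.*, vol. 61, no. 5, pp. 1200–1217, 2013.

[3] M. Alanyali and B. Hajek, "Analysis of simple algorithms for dynamic load balancing," *Math. Oper. Res.*, vol. 22, no. 4, 1997.

[4] D. Mukherjee, S. C. Borst, J. S. H. van Leeuwaarden, and P. A. Whiting, "Asymptotic optimality of power-of-$d$ load balancing in large-scale systems," arXiv:1612.00722.

[5] D. Goldsztajn, S. C. Borst, and J. S. H. van Leeuwaarden, "Utility maximizing load balancing policies," arXiv:2112.08958.

[6] D. Goldsztajn, S. C. Borst, and J. S. H. van Leeuwaarden, "Learning and balancing unknown loads in large-scale systems," arXiv:2012.10142.

[7] A. Gupta, R. Krishnaswamy, and K. Pruhs, "Online primal-dual for non-linear optimization with applications to speed scaling," arXiv:1109.5931.

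[8] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.

[9] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, vol. 26, no. 2, pp. 229–235, 1970.

[10] B. Kirchheim, E. Kopecká, and S. Müller, "Monotone curves," *Math. Ann.*, vol. 351, 2011.

[11] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Syst.*, vol. 72, 2012.

[12] A. Gut, *Stopped Random Walks: Limit Theorems and Applications*, 2nd ed. Springer, 2009.

[13] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.
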